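# The Logarithmic Price of Partial Feedback in a Crowd of Awakening Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when at most $K$ experts arrive over $T\ge K$ rounds and never leave. An oblivious adversary fixes the rewards, and the benchmark is the best ordering of the experts. Lunghi et al. (2026) introduced the case $K=T$ with full feedback. Here, the learner can probe only $m$ experts per round.

For feedback graphs with independence number $d$, linear rewards in dimension $d$, and advice over $d$ actions, where $2\le d\le K$, we prove that the minimax regret is
$$\Theta\Big(\min\Big\{T,\sqrt{KT\,\big(1+\tfrac{\log d}{m}\big)}\Big\}\Big).$$
The standard bound has $d$ in place of $\log d$. For ordinary bandits, the result improves $\mathcal O(K\sqrt T)$ to $\mathcal O(\sqrt{KT\log K})$, and sublinear regret is possible exactly when $K=o(T/\log T)$.

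We also treat crowds too large for sublinear regret. Suppose that a probe reveals a single reward, and that the best ordering is known to earn at least an integer $G\in[1,T/16]$. The optimal competitive ratio is then $\Theta\big(1+\frac KG(1+\frac{\log G}{m})\big)$. With one arrival per round, $\lceil\log T\rceil$ probes suffice for $\alpha$-regret $\mathcal O(\alpha^2T)$, which answers the open question of Lunghi et al. With $o(\log T)$ probes, no bound $\mathcal O(\alpha^cT)$ with $c>1$ is possible.

## 1. Introduction

In the *sleeping experts* problem (Kleinberg et al., 2010), the available experts change over time, and the learner competes with the best fixed ordering. Lunghi et al. (2026) singled out the *Awakening Crowd of Experts* (ACE), where one expert arrives in every round and stays forever. For adversarial rewards, they obtained competitive ratio $\widetilde{\mathcal O}(\log\log T)$ when the optimal reward is linear in $T$. They asked whether the dependence on the horizon can be removed.

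Their learner sees the reward of every available expert in every round. This is hardest to justify precisely when the crowd is large, so we ask how much of the crowd must be watched.

Standard tools suggest that partial feedback is very costly. Arrivals multiply the regret by $\sqrt K$, because there can be exponentially many ordering policies. Bandit feedback multiplies it by another $\sqrt K$. The resulting bound is vacuous once $K\ge\sqrt T$. We show that the second factor is really $\sqrt{\log K}$, and that about $\log K$ probes per round remove it.

### 1.1. Motivating Applications

A content platform learns about a post only by displaying it, and an advertiser learns about an advertisement only by serving it. New items keep arriving, and their appeal drifts. In these settings, $m$ is the number of items that can be tested at once.

Often the items share structure. For instance, a stream of new prediction models may all choose among the same $d$ actions, so that testing one model also gives information about others.

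### 1.2. Summary of Contributions and Techniques

All results concern an oblivious adversary and rewards in $[0,1]$. Logarithms written $\log$ are in base two, and hidden constants are universal.

#### 1.2.1. Regret

For feedback of *dimension* $d$ (Definition 2.1), we give an efficient policy with regret at most $7\sqrt{KT(1+H_d/m)}$, where $H_d$ is the $d$-th harmonic number. For $2\le d\le K\le T$, we prove a matching lower bound, capped at order $T$, for graphs, linear rewards and advice. For ordinary bandits, where $d=K$, the minimax rates before capping are:

| | Full feedback | Bandit feedback |
|---|---|---|
| Fixed experts | $\sqrt{T\log K}$ | $\sqrt{KT}$ |
| Awakening experts | $\sqrt{KT}$ | $\sqrt{KT\log K}$ (this paper) |

The policy lowers an expert's learning rate as later experts arrive. A single harmonic sum then controls both the estimation error and the cost of admitting a newcomer.

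#### 1.2.2. Competitive Ratio

Suppose that a probe reveals only the probed expert's reward, and that the learner knows an integer lower bound $G\in[1,T/16]$ on the optimal reward. We determine the optimal competitive ratio up to constants, for all $2\le K\le T$ and all $m$. In ACE with $G=\lfloor\beta T\rfloor$ and fixed $\beta\le1/16$, it is of order $1+(\log T)/m$.

The policy runs one scout for each scale of age. Our lower bounds explain why this is needed: rewards can be hidden independently at each scale, and a probe at one scale says nothing about the others.

### 1.3. Related Works

The closest work is Lunghi et al. (2026). We use their description of ordering policies, their full-feedback lower bound, and their idea of occasionally following a recent arrival at random.

Mourtada & Maillard (2017) compete with sequences of "fresh" experts, under full feedback and exp-concave losses. Gofer et al. (2013) let each newcomer branch off an announced parent, and compete with the paths of the resulting tree. Our newcomers inherit a score as theirs do, but no tree is given. Shayestehmanesh et al. (2019) study experts that only leave. Ghalme et al. (2021) and Zheng et al. (2026) study arriving arms with stochastic rewards.

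For adversarial bandits, Nguyen & Mehta (2024) bound the regret against a single sleeping arm. Switching bounds for fixed arms have order $\widetilde{\mathcal O}(\sqrt{SKT})$ (Auer et al., 2002; Zhang, 2026), and an ordering may switch $S=K-1$ times. Budgets of $m$ observations were studied for fixed experts by Seldin et al. (2014).

Our potential is that of INF (Audibert & Bubeck, 2010). Expert-dependent learning rates appear in Bubeck et al. (2017), and variance bonuses in Auer et al. (2002). Section 4 also uses geometric covers (Hazan & Seshadhri, 2007; Daniely et al., 2015) and weight sharing (Herbster & Warmuth, 1998).

## 2. A Partially Observed Crowd

### 2.1. Awakening Experts

At most $K\le T$ experts arrive, at rounds $1=s_1\le s_2\le\cdots$. At round $t$, the available set is $\mathcal S_t=\{i:s_i\le t\}=[n_t]$. The arrival times and the rewards $X_{i,t}\in[0,1]$ are fixed in advance. ACE is the case $K=T$ and $s_i=i$.

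The learner sees $\mathcal S_t$, chooses at most $m$ available experts to *probe*, and chooses one of them, $I_t$, to follow. It earns $X_{I_t,t}$ and then sees the outcomes of the probes.

### 2.2. Feedback

A *plain* probe reveals only the probed expert's reward. Plain probes with $m=1$ give bandit feedback, and with $m=K$ they give full feedback. Section 3 allows more general probes.

**Definition 2.1.** The feedback has *dimension* $d\in\mathbb N$ if the following holds in every round, for every distribution $p$ with full support on $\mathcal S_t$. The learner can compute numbers $z_i\in[0,1]$ with $\sum_i z_i\le d$. From one probe $j\sim p$, it can also compute estimates $y_i$ such that
$$\mathbb E[y_i]=X_{i,t},\qquad \mathbb E[y_i^2]\le z_i/p_i\qquad\text{for all }i\in\mathcal S_t.$$

The usual estimators give three examples.

- **Plain probes** have $d=K$. Take $y_i=X_{i,t}\mathbb 1\{j=i\}/p_i$ and $z_i=1$.
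- **Feedback graphs** (Mannor & Shamir, 2011). Probing $j$ reveals the rewards in its closed neighborhood $\mathcal N_j$, in an announced undirected graph with independence number at most $d$. Take $y_i=X_{i,t}\mathbb 1\{j\in\mathcal N_i\}/p(\mathcal N_i)$ and $z_i=p_i/p(\mathcal N_i)$. To see that $\sum_iz_i\le d$, give the vertices independent exponential clocks of rates $p_i$. Vertex $i$ rings first in $\mathcal N_i$ with probability $z_i$, and such vertices form an independent set.
- **Linear rewards** (Dani et al., 2007). Here $X_{i,t}=\langle a_i,\theta_t\rangle$ for announced vectors $a_i\in\mathbb R^d$. With $\Sigma=\sum_ip_ia_ia_i^\top$, take $y_i=a_i^\top\Sigma^+a_jX_{j,t}$ and $z_i=p_ia_i^\top\Sigma^+a_i$. The $z_i$ are the diagonal entries of an orthogonal projection of rank at most $d$. **Advice over $d$ actions** is the case where each $a_i$ is a standard basis vector.

The graphs and vectors may change obliviously between rounds.

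### 2.3. Learning Goal

An ordering $\sigma$ follows the highest-ranked available expert $\sigma(\mathcal S_t)$. Define
$$\mathrm{OPT}=\max_\sigma\sum_{t}X_{\sigma(\mathcal S_t),t},\qquad \mathrm{ALG}=\mathbb E\sum_tX_{I_t,t}.$$
The *regret* is $\mathrm{OPT}-\mathrm{ALG}$, and the *$\alpha$-regret* is $\alpha\,\mathrm{OPT}-\mathrm{ALG}$. The *competitive ratio at level $G$* is the supremum of $\mathrm{OPT}/\mathrm{ALG}$ over instances with $\mathrm{OPT}\ge G$.

The next fact is essentially Proposition 2.1 of Lunghi et al. (2026).

**Proposition 2.2.** *An ordering splits $[T]$ into consecutive intervals $[s_{i_j},t_j]$, following expert $i_j$ throughout the $j$-th interval, and*
$$\sum_j(n_{t_j}-i_j)\le K.\tag{1}$$
*Conversely, for any set $E$ of experts containing expert $1$, some ordering always follows the available member of $E$ with the largest index.*

*Proof.* If the top expert of $\mathcal S_t$ belongs to $\mathcal S_{t-1}$, it is also the top expert there. Every switch is therefore to an expert that has just arrived. Hence $i_{j+1}>n_{t_j}$, and (1) telescopes. For the converse, rank $E$ first, in decreasing order of index. $\square$

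### 2.4. Existing Results

For general sleeping bandits, Kleinberg et al. (2010) obtain regret $\mathcal O(K\sqrt{T\log K})$ in exponential time. By Proposition 2.2, an awakening crowd has at most $2^K$ ordering policies. The usual exponential-weights analysis over these policies gives order $\sqrt{KT(1+d/m)}$, which is $K\sqrt T$ for bandits. We know of no better published bound.

For ACE with full feedback, Lunghi et al. (2026) bound the $\alpha$-regret from above by $\mathcal O\big(\alpha^{3/2}T\sqrt{\log(1/\alpha)\log\log T}\big)$ and, for fixed $\alpha$, from below by $\Omega(\alpha^2T)$.

## 3. Regret Under Partial Feedback

### 3.1. A Lower Bound on the Regret

**Proposition 3.1** (Lower Bound on the Regret). *Let $2\le d\le K\le T$ and $m\ge1$. Consider feedback graphs, linear rewards or advice with parameter $d$, or plain probes with $d=K$. Every policy has an instance on which its regret is*
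$$\Omega\Big(\min\Big\{T,\sqrt{KT\big(1+\tfrac{\log d}{m}\big)}\Big\}\Big).$$

*Proof Sketch.* Let the experts arrive at regular intervals, and divide time into dyadic blocks of $J\approx\log d$ different sizes. Each block is active with probability $1/J$. In an active block, a random expert born in the first half is slightly better during the second half.

Active blocks cover a constant fraction of the horizon, and one ordering exploits all the maximal ones. The learner, however, must divide its probes among $J$ independent searches. Appendix A gives the complete proof. $\square$

### 3.2. A Matching Upper Bound on the Regret

The *seniority* of expert $i$ is $n_t-i$, the number of experts that arrived after it. By (1), an ordering can end only a few intervals on very senior experts. The learner can therefore afford to react slowly to them.

Let $H=H_d=\sum_{j=1}^d1/j$. For a parameter $\lambda>0$, give seniority $a$ the weight
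$$w(a)=\lambda^2\Big(1+\frac{\min\{a,d\}}{H}\Big).$$

**Algorithm 1** (Seniority Policy). In each round $t$:

1. Admit the new experts one at a time. Expert $1$ starts with score $U_1=0$. Every later expert $i$ starts with $U_i=\max_{j<i}U_j$.
2. Set $w_i=w(n_t-i)$. Find the unique $\nu>\max_iU_i$ with $\sum_iw_i/(\nu-U_i)^2=1$. Set $x_i=\nu-U_i$ and $p_i=w_i/x_i^2$.
3. Draw $m$ experts independently from $p$. Probe them all and follow the first.
4. Let $\bar y_i$ be the average of the $m$ estimates from Definition 2.1, and let $v_i=1+z_i/(mp_i)$. Increase each $U_i$ by
$$u_i=\min\{\bar y_i,\ x_i/4\}+v_i/x_i .$$

Apart from computing the estimates, a round requires one scalar root search, with $\mathcal O(n_t)$ work per evaluation.

**Theorem 3.2** (Upper Bound on the Regret). *Under feedback of dimension $d$, Algorithm 1 with $\lambda^2=3T(1+H_d/m)/K$ satisfies*
$$\mathrm{OPT}-\mathrm{ALG}\le7\sqrt{KT\,(1+H_d/m)}.$$

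*Proof Sketch.* The potential $\nu+\sum_iw_i/x_i$ exceeds the estimated reward of every ordering. The weights ensure that $\sum_iz_i/x_i\le H/\lambda$ whenever $z_i\in[0,1]$ and $\sum_iz_i\le d$.

Applied to the $d$ newest experts, this inequality shows that an arrival raises the potential by at most $2\lambda$. Applied to the numbers in Definition 2.1, it bounds the cost of a round by $6(1+H/m)/\lambda$. Appendix A gives the complete proof. $\square$

Thus, with bandit feedback, sublinear minimax regret is equivalent to $K\log K=o(T)$, that is, to $K=o(T/\log T)$.

*Remark 3.3 (Unknown $K$ and $T$).* Use the smallest powers of two above or equal to $n_t$ and $t$ as guesses, capping $d$ at the first guess. Whenever a guess changes, restart and readmit all available experts. The product of the guesses at least doubles at each restart, so the bounds sum geometrically and only a constant factor is lost.

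## 4. Competitive Ratio Under Partial Feedback

In this section, all probes are plain. The results remain informative when $K=T$, where the regret is necessarily linear.

### 4.1. A Logarithmic Number of Probes Is Necessary

**Proposition 4.1** (Lower Bound on the Competitive Ratio). *Let $2\le K\le T$, and let $G\in[1,T/16]$ be an integer. Every policy with $m$ plain probes has an instance with $\mathrm{OPT}\ge G$ and*
$$\mathrm{ALG}\le\mathcal O\Bigg(\frac{G}{1+\frac KG\big(1+\frac{\log G}{m}\big)}\Bigg).$$
*If $K=T$, it can be chosen to be an ACE instance.*

*Proof Sketch.* Use the random blocks of Proposition 3.1, at about $\log\min\{G,K\}$ sizes. The hidden experts now earn occasional unit rewards, and all other rewards are zero. A block yields nothing until a probe hits one of its rewards. Appendix B bounds the value of each probe and completes the proof. $\square$

### 4.2. A Matching Upper Bound

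#### 4.2.1. Why a Local Guarantee?

Suppose that we keep only one expert in every $M$. This may divide both $K$ and $\mathrm{OPT}$ by $M$, so a global regret bound gains nothing.

A guarantee for each individual expert behaves differently. Since rewards are nonnegative, we need to invoke it only on intervals whose optimal expert was kept. Its additive cost then shrinks by $M^2$, while the reward shrinks by $M$.

#### 4.2.2. High-Level Construction

Our building block is a variant of INF, which we call a *scout*.

**Lemma 4.2.** *There is a $k$-armed bandit policy with the following property. For any fixed rewards in $[0,1]$, if some arm earns $g$ over an initial interval of rounds, then the policy's expected reward over that interval is at least $g/4-2k$.*

Let $J=\max\{1,\lceil\log K\rceil\}$. We run one scout for each level $\ell\in\{0,\dots,J-1\}$. *Epoch* $e$ of level $\ell$ consists of the rounds with $\lfloor n_t/2^\ell\rfloor=e$. At the start of that epoch, the scout restarts on the pool
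$$\big\{i\ge1:\lfloor i/2^\ell\rfloor\in\{e-3,e-2\}\big\}.$$
The pool contains at most $2^{\ell+1}$ experts, all available. A scout with an empty pool proposes expert $1$.

**Algorithm 2** (Scouting Policy). Let $\pi$ be the distribution on levels with $\pi_\ell\propto2^{-\ell}$, and initialize $P=\pi$. In each round $t$:

1. Each scout $\ell$ proposes an expert $a_\ell$.
2. Independently choose one of three modes, uniformly at random.
   - *Explore:* choose a uniformly random set of $\min\{m,J\}$ levels, probe their proposals, and follow any one of them.
   - *Exploit:* draw $\ell\sim P$ and follow $a_\ell$.
   - *Welcome:* follow a uniformly random one of the two newest experts, or expert $1$ if it is alone.
3. Set $Y_\ell=X_{a_\ell,t}$ if level $\ell$ was explored, and $Y_\ell=0$ otherwise. Report the reward $Y_\ell$ to scout $\ell$.
4. With $r=\sum_\ell P_\ell Y_\ell$, update
$$P_\ell\leftarrow\frac{P_\ell(1+Y_\ell)+r\pi_\ell}{1+2r}.$$

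**Lemma 4.3** (Local Guarantee). *For every expert $i$ and every $t\ge s_i$, Algorithm 2 satisfies*
$$\mathbb E\sum_{s=s_i}^tX_{I_s,s}\ \ge\ \frac1{36}\sum_{s=s_i}^tX_{i,s}-8\max\{1,J/m\}\,(n_t-i).$$

Both lemmas are proved in Appendix B.

#### 4.2.3. Guarantees

For an integer $M\ge1$, the final policy draws a uniformly random residue modulo $M$. It runs Algorithm 2, with crowd size $\lceil K/M\rceil$, on the experts whose indices have that residue. Until one of them arrives, it follows expert $1$.

**Theorem 4.4** (Reward Guarantee). *Let $J_M=\max\{1,\lceil\log\lceil K/M\rceil\rceil\}$. The final policy uses at most $m$ plain probes per round and satisfies*
$$\mathrm{ALG}\ \ge\ \frac{\mathrm{OPT}}{36M}-\frac{8K}{M^2}\max\Big\{1,\frac{J_M}m\Big\}.$$

*Proof.* Consider an interval $[s_{i_j},t_j]$ of a best ordering, and let $g_j$ be the ordering's reward on it. Expert $i_j$ is kept with probability $1/M$. In that case, at most $(n_{t_j}-i_j)/M$ later experts are kept by time $t_j$, and Lemma 4.3 applies. Otherwise, the learner's reward is still nonnegative. Its expected reward on the interval is therefore at least
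$$\frac1M\Big(\frac{g_j}{36}-8\max\{1,J_M/m\}\frac{n_{t_j}-i_j}{M}\Big).$$
Sum over $j$ and apply (1). $\square$

**Corollary 4.5** (Competitive Ratio). *Let $2\le K\le T$, and let $G\in[1,T/16]$ be an integer known to the learner. With $m$ plain probes, the optimal competitive ratio at level $G$ is*
$$\Theta\Big(1+\frac KG\Big(1+\frac{\log G}m\Big)\Big).$$

*Proof.* Proposition 4.1 gives the lower bound. For the upper bound, set $\Lambda=1+(\log G)/m$ and $M=\lceil576\Lambda K/G\rceil$. Then $\lceil K/M\rceil\le G$, so $J_M\le1+\log G$ and $\max\{1,J_M/m\}\le\Lambda$. If $\mathrm{OPT}\ge G$, Theorem 4.4 gives
$$\mathrm{ALG}\ge\frac1M\Big(\frac{\mathrm{OPT}}{36}-\frac G{72}\Big)\ge\frac{\mathrm{OPT}}{72M}.\qquad\square$$

Lunghi et al. asked whether ACE admits $\alpha$-regret $\mathcal O(\alpha^cT)$ for some $c>1$. The next corollary shows that it does, and identifies the feedback required.

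**Corollary 4.6** (ACE). *Consider ACE with $m$ plain probes.*

1. *For every $\alpha\in(0,1)$, some policy has $\alpha$-regret $\mathcal O\big(\alpha^2T(1+\log(2+\alpha T)/m)\big)$. This is $\mathcal O(\alpha^2T)$ when $m\ge\log T$.*
2. *If $m=o(\log T)$ and $\alpha$ is fixed, every policy has worst-case $\alpha$-regret at least $(\alpha/16-o(1))T$. Hence no bound $\mathcal O(\alpha^cT)$ with $c>1$ holds for all $\alpha$.*

*Proof.* For $\alpha\le1/36$, apply Theorem 4.4 with $M=\lfloor1/(36\alpha)\rfloor\ge1/(72\alpha)$. For larger $\alpha$, the trivial bound $\alpha T$ suffices. The second claim is Proposition 4.1 with $K=T$ and $G=\lfloor T/16\rfloor$. $\square$

## 5. Open Problem: Crowds With Announced Departures

Both of our policies rely on the fact that an ordering never returns to an expert it has left. This fails when experts can depart, since a short-lived expert may interrupt a long-lived one. Many applications nevertheless announce expiry dates in advance.

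*If every expert announces its departure time on arrival, is ordering regret $\widetilde{\mathcal O}(\sqrt{KT})$ attainable with bandit feedback?*

Our results also leave open the optimal rates against adversaries that react to the learner's choices.

## A. Omitted Proofs for the Regret Bounds

### A.1. The Random Blocks

Let $N$ be the largest power of two with $N\le K$. Set $\tau=\lfloor T/N\rfloor$ and $T'=N\tau\ge T/2$. Divide the first $T'$ rounds into $N$ *slots* of length $\tau$. Expert $i\in[N]$ arrives at the start of slot $i$.

Fix $J\ge2$ distinct sizes among $2,4,\dots,N$. A *block* is a dyadic interval $B\subseteq[N]$ of one of these sizes. Its *candidates* $C_B$ are the experts in its first half. Its *window* $W_B$ consists of the rounds in the slots of its second half. Thus
$$|W_B|=\tau|C_B|,\qquad\sum_B|C_B|=JN/2.$$

Independently, each block is *active* with probability $1/J$ and draws a uniformly random *star* $i_B\in C_B$. Let $W$ be the union of the windows of the inclusion-maximal active blocks.

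**Lemma A.1.**

1. *For each round $t$, the sets $C_B$ with $t\in W_B$ are disjoint and lie in a single block of the largest chosen size.*
2. *Some ordering, determined by the active blocks and their stars, follows $i_B$ throughout $W_B$ for every maximal active block $B$.*
3. *$\mathbb E|W|\ge0.31\,T'$ and $\mathbb P(|W|\ge T'/8)\ge1/2$.*

*Proof.* Blocks whose windows contain $t$ are nested. Of any two, the smaller lies in the second half of the larger. This proves the first claim.

Maximal active blocks are disjoint. Apply Proposition 2.2 to the set consisting of their stars and expert $1$ to obtain the second claim.

Finally, let $f\in[0,1]$ be the fraction of slots covered by active blocks. Then $|W|=fT'/2$ and $\mathbb Ef=1-(1-1/J)^J\ge0.63$. It follows that $\mathbb P(f\ge1/4)\ge(0.63-0.25)/0.75>1/2$. $\square$

Write $\mathbb E_{B,0}$ for expectation conditional on $B$ being inactive. That event has probability at least $1/2$, so every nonnegative random variable $Z$ satisfies
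$$\mathbb E_{B,0}Z\le2\,\mathbb EZ.\tag{2}$$

### A.2. Proof of Proposition 3.1

Let $D$ be the largest power of two with $D\le d$. There are $D$ actions, and expert $i$ always receives the reward of action $i\bmod D$. A probe reveals the reward of one action.

This is an advice instance, and hence a linear instance. It is also a feedback-graph instance with at most $D$ cliques. If $d=K$, all experts have distinct actions, so the probes are plain. We construct random reward tables and bound the average regret, which yields a fixed table with at least that regret.

**The term $\sqrt{KT}$.** Let all action rewards be independent fair bits. Every policy earns $T/2$ in expectation.

For each $j\le N/2$, the comparator follows expert $2j-1$ during slot $2j-1$. During slot $2j$, it follows whichever of experts $2j-1$ and $2j$ earns more in that slot. This is an ordering policy by Proposition 2.2.

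The two slot totals $S,S'$ are independent, and $2(S-S')$ is a sum of $2\tau$ independent random signs. A sum of $n$ such signs has expected absolute value at least $\sqrt{n/2}$ (Szarek, 1976). Therefore
$$\mathbb E\max\{S,S'\}-\tau/2=\tfrac12\mathbb E|S-S'|\ge\sqrt\tau/4.$$
The regret is at least $N\sqrt\tau/8\ge\sqrt{KT}/16$. This proves the proposition when $D<2^{20}$.

**The logarithmic term.** Now suppose that $J=\log D\ge20$, and use blocks of sizes $2,4,\dots,D$. Fix $\varepsilon\le1/4$. Given the active blocks and stars, the action rewards are independent Bernoulli variables. The action of $i_B$ has mean $1/2+\varepsilon$ during $W_B$ if $B$ is active. All other means are $1/2$. Lemma A.1 gives
$$\mathbb E\,\mathrm{OPT}\ge T/2+0.31\,\varepsilon T'.\tag{3}$$

For $i\in C_B$, let $A_{B,i}$ count the rounds of $W_B$ in which the action of $i$ is followed. Let $Q_{B,i}$ count those in which it is probed. Let $A_B$ and $Q_B$ be their sums over $i\in C_B$.

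By Lemma A.1, all candidates whose windows contain a given round have distinct actions. Hence
$$\sum_BA_B\le T',\qquad\sum_BQ_B\le mT'.$$

Write $\mathbb E_{B,i}$ for expectation conditional on $B$ being active with star $i$. We have
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\varepsilon)\big)=-\tfrac12\ln(1-4\varepsilon^2)\le4\varepsilon^2.$$
Include the activity and stars of all other blocks in the transcript. By the chain rule, the divergence from the transcript law under $\mathbb E_{B,0}$ to that under $\mathbb E_{B,i}$ is at most $4\varepsilon^2\,\mathbb E_{B,0}Q_{B,i}$. Pinsker's inequality then gives
$$\mathbb E_{B,i}A_{B,i}\le\mathbb E_{B,0}A_{B,i}+\tau|C_B|\,\varepsilon\sqrt{2\,\mathbb E_{B,0}Q_{B,i}}.$$

Let $A$ count the rounds in which the followed action has the higher mean. Average over the stars, then apply (2) and Cauchy–Schwarz:
$$
\begin{aligned}
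\mathbb EA&=\frac1J\sum_B\frac1{|C_B|}\sum_{i\in C_B}\mathbb E_{B,i}A_{B,i}\\
&\le\frac1J\sum_B\Big(2\,\mathbb EA_B+2\tau\varepsilon\sqrt{|C_B|\,\mathbb EQ_B}\Big)\\
&\le\frac{2T'}J+\varepsilon T'\sqrt{\frac{2m\tau}J}.
\end{aligned}
$$

Choose $\varepsilon=\min\{\frac14,\frac1{10}\sqrt{J/(2m\tau)}\}$, so that $\mathbb EA\le0.2\,T'$. The learner earns $T/2+\varepsilon\,\mathbb EA$. By (3) and $\tau\le2T/K$, its average regret is at least
$$0.11\,\varepsilon T'=\Omega\Big(\min\Big\{T,\sqrt{KT(\log d)/m}\Big\}\Big).$$
Taking the larger of the two lower bounds finishes the proof. $\square$

### A.3. Proof of Theorem 3.2

Set $\Lambda=1+H/m$. If $\lambda^2<8$, then $K>3T\Lambda/8$ and the claimed bound exceeds $T$. We may therefore assume that $\lambda^2\ge8$.

For the current experts, scores and weights, define
$$\Psi=\min_{\nu>\max_iU_i}\Big\{\nu+\sum_i\frac{w_i}{\nu-U_i}\Big\}.\tag{4}$$
The minimizer is the value of $\nu$ used by the algorithm. We use the same notation $x_i,p_i$ between individual admissions.

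**A harmonic inequality.** We have $1/x_i=\sqrt{p_i/w_i}\le1/\lambda$. Suppose that $z_i\in[0,1]$ and $\sum_iz_i\le d$. The seniorities are distinct and $w(a)$ is nondecreasing, so Cauchy–Schwarz gives
$$\sum_i\frac{z_i}{x_i}\le\sqrt{\sum_i\frac{z_i^2}{w_i}}\le\sqrt{\sum_{a=0}^{d-1}\frac{H}{\lambda^2(H+a)}}\le\frac H\lambda.\tag{5}$$
The last step uses $H\ge1$.

**Arrivals.** After the first admission, $\Psi=2\lambda$. Each later admission raises the weights of at most $d$ incumbents by $\lambda^2/H$. It also adds an expert with weight $\lambda^2$ and score $\max_iU_i$.

Evaluate the new potential at the old minimizer. By (5), applied to the indicator of those incumbents, the increase is at most
$$\frac{\lambda^2}H\cdot\frac H\lambda+\frac{\lambda^2}{\min_ix_i}\le2\lambda.$$
Thus admissions contribute at most $2\lambda K$ in total.

**Rounds.** Condition on the past. Since the probes are independent,
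$$\mathbb E\bar y_i=X_{i,t},\qquad\mathbb E\bar y_i^2\le v_i\le2/p_i.$$
Hence $v_i/x_i^2\le2/w_i\le1/4$, which implies $u_i\le x_i/2$.

For $x>0$ and real $y$, we have $(y-x/4)_+\le y^2/x$ and $|\min\{y,x/4\}|\le|y|$. These give
$$X_{i,t}\le\mathbb Eu_i\le X_{i,t}+\frac{v_i}{x_i},\qquad\mathbb Eu_i^2\le2v_i+\frac{2v_i^2}{x_i^2}\le\frac52v_i.\tag{6}$$

The old minimizer remains feasible after the update. Moreover, for $u\le x/2$,
$$\frac1{x-u}=\frac1x+\frac u{x^2}+\frac{u^2}{x^2(x-u)}\le\frac1x+\frac u{x^2}+\frac{2u^2}{x^3}.$$
The potential therefore increases by at most $\sum_ip_iu_i+2\sum_ip_iu_i^2/x_i$. By (5) and (6), its expected increase is at most
$$
\begin{aligned}
\sum_ip_iX_{i,t}+6\sum_i\frac{p_iv_i}{x_i}
&=\sum_ip_iX_{i,t}+6\sum_i\frac{p_i+z_i/m}{x_i}\\
&\le\sum_ip_iX_{i,t}+\frac{6\Lambda}\lambda.
\end{aligned}
$$

**The comparator.** Let $i_t^\star$ be the choices of a best ordering. They are deterministic, because the adversary is oblivious. Write $u_{i,t}$ for the increment of expert $i$ in round $t$.

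After round $t$, we have $U_{i^\star_t}\ge\sum_{s\le t}u_{i^\star_s,s}$. This follows by induction: a switch is always to a newcomer, which inherits the largest current score. Since $\Psi\ge\max_iU_i$, the first inequality in (6) yields
$$\mathrm{OPT}\le\mathbb E\Psi_{\mathrm{final}}\le\mathrm{ALG}+2\lambda K+\frac{6T\Lambda}\lambda=\mathrm{ALG}+4\sqrt{3KT\Lambda}.$$
Finally, $4\sqrt3<7$. $\square$

## B. Omitted Proofs for the Competitive Ratio

### B.1. Proof of Proposition 4.1

We give three constructions. When $K=T$, each can use one arrival per round, with any remaining experts receiving zero reward.

**A bound of $G$.** Give expert $1$ reward one in the first $G$ rounds, and set all other rewards to zero. Then $\mathrm{OPT}=G$ and $\mathrm{ALG}\le G$.

**A bound of $2G^2/K$.** For $G>K$, the first construction suffices. Otherwise, use the construction of Lunghi et al. (2026). Form $G$ consecutive epochs of $\lfloor K/G\rfloor$ rounds, with one arrival per round. In the last round of each epoch, reward one uniformly random expert born in that epoch. Then $\mathrm{OPT}=G$, while the learner's average reward is at most $G/\lfloor K/G\rfloor\le2G^2/K$.

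If $G<16$, then $\log G$ is bounded. If $G>K^2$, then $K(\log G)/G$ is bounded. In both cases, the first two constructions prove the proposition. Assume from now on that $16\le G\le K^2$.

**A bound of $\mathcal O(mG^2/(K\log G))$.** Use the blocks of Appendix A.1 with the $J$ largest sizes, where
$$J=\lfloor\log\min\{G,K\}\rfloor\ge\max\{2,(\log G)/4\}.$$
Set $\gamma=8G/T'\le1$. The star of each active block earns independent $\mathrm{Ber}(\gamma)$ rewards during the block's window. All other rewards are zero. Since $|C_B|\ge N/2^J\ge N/G$, we have $\gamma|W_B|\ge1$.

Conditional on the active blocks and stars, the ordering from Lemma A.1 earns at least a $\mathrm{Bin}(|W|,\gamma)$ amount. With probability at least $1/2$, this binomial has mean at least $G$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). Therefore
$$\mathbb P(\mathrm{OPT}\ge G)\ge1/4.\tag{7}$$

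The rectangles $C_B\times W_B$ are disjoint by Lemma A.1. Let $Q_B$ count the probes in the rectangle of $B$, so that $\sum_BQ_B\le mT'$.

Fix the learner's randomness and all randomness belonging to other blocks. If $B$ is active, the run agrees with the run in which $B$ is inactive until a probe in its rectangle returns one. Each probe that the inactive run makes in the rectangle would return one with probability $\gamma/|C_B|$. A union bound, followed by averaging, gives
$$\mathbb P(\text{a hit in }B\mid B\text{ active})\le\frac{\gamma\,\mathbb E_{B,0}Q_B}{|C_B|}.$$

The followed expert is always probed, so the rectangle yields nothing before the first hit. Its later rewards are independent of that hit. Conditional on a hit, it therefore yields at most $1+\gamma|W_B|\le2\gamma\tau|C_B|$ in expectation. Summing over blocks and applying (2),
$$\mathbb E\,\mathrm{ALG}\le\frac{2\gamma^2\tau}J\sum_B\mathbb E_{B,0}Q_B\le\frac{4\gamma^2\tau mT'}J=\frac{256\,mG^2}{NJ}.$$

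By (7) and the nonnegativity of rewards, some fixed table has $\mathrm{OPT}\ge G$ and $\mathrm{ALG}\le1024\,mG^2/(NJ)$. The smallest of the three bounds has the order claimed. $\square$

### B.2. Proof of Lemma 4.2

Use the potential (4), with equal weights $w_i=16k$ and initial scores zero. Its initial value is $8k$. Define $x_i$ and $p_i$ as before, and draw an arm from
$$q_i=\frac{p_i}2+\frac{\sqrt{p_i}}{2\sum_j\sqrt{p_j}}.$$
If arm $i$ is drawn and returns $Y$, increase only its score, by $u=Y/q_i$.

Since $q_i\ge\sqrt{p_i}/(2\sqrt k)=2/x_i$, we have $u\le x_i/2$. Evaluating at the old minimizer, the potential increases by at most
$$\frac{w_i}{x_i-u}-\frac{w_i}{x_i}\le2p_iu\le4Y.$$
Thus every score is always at most $8k$ plus four times the reward collected so far. Each score is an unbiased estimate of that arm's cumulative reward. Taking expectations proves the lemma. $\square$

### B.3. Proof of Lemma 4.3

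Set $\Lambda=\max\{1,J/m\}$. In each round, a given level is explored with probability $\rho=1/(3\Lambda)$, independently of the past and of the current proposals.

**Following a scout.** The update preserves $\sum_\ell P_\ell=1$. It also preserves $P_\ell\ge\pi_\ell/2\ge2^{-\ell-2}$, because
$$\frac{\pi_\ell/2+r\pi_\ell}{1+2r}=\frac{\pi_\ell}2.$$
In each round, $\ln P_\ell$ increases by at least $Y_\ell\ln2-2r$. Summing over any interval $\mathcal I$, and using $r\ge0$ and $(\ln2)/2\ge1/3$, gives
$$\sum_{s\in\mathcal I}r_s\ge\frac13\Big(\sum_{s\in\mathcal I}Y_{\ell,s}-\ell-2\Big).\tag{8}$$

**One epoch.** Suppose that $\mathcal I$ is an initial part of a level-$\ell$ epoch whose pool contains $i$. Let $g=\sum_{s\in\mathcal I}X_{i,s}$.

Conditional on all exploration choices, the scout faces a fixed reward table: the true rewards in explored rounds, and zero in the other rounds. Apply Lemma 4.2 with $k\le2^{\ell+1}$ and average over these choices:
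$$\mathbb E\sum_{s\in\mathcal I}Y_{\ell,s}\ge\frac{\rho g}4-4\cdot2^\ell.$$

Given the past and the current proposals, the expectation of $r_s$ is $\rho\sum_{\ell'}P_{\ell'}X_{a_{\ell'},s}$. The expected reward from the exploit mode is one third of the same sum. Using (8) and $\ell+2\le2\cdot2^\ell$, we obtain
$$\mathbb E\sum_{s\in\mathcal I}X_{I_s,s}\ge\frac1{9\rho}\Big(\frac{\rho g}4-6\cdot2^\ell\Big)=\frac g{36}-2\Lambda\,2^\ell.\tag{9}$$

**Covering $[s_i,t]$.** Define $b_\ell=(\lfloor i/2^\ell\rfloor+2)\,2^\ell$. Then
$$b_0=i+2,\qquad b_\ell>i+2^\ell,\qquad b_{\ell+1}-b_\ell\in\{2^\ell,2^{\ell+1}\}.$$

In any round $s\ge s_i$ with $n_s<b_0$, expert $i$ is one of the two newest. The welcome mode then earns at least $X_{i,s}/6$ in expectation.

Every other round $s\in[s_i,t]$ has a unique $\ell$ with $b_\ell\le n_s<b_{\ell+1}$. This level exists in the algorithm, since $2^{\ell+1}\le b_\ell\le K$. Its pool contains $i$, since $\lfloor n_s/2^\ell\rfloor-\lfloor i/2^\ell\rfloor\in\{2,3\}$.

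Both $b_\ell$ and $b_{\ell+1}$ are multiples of $2^\ell$. Hence the rounds assigned to level $\ell$ form initial parts of at most two of its epochs. Each level used satisfies $2^\ell<n_t-i$, so the values $2^\ell$ over all these parts sum to at most $4(n_t-i)$. Summing (9) over the parts, and adding the rounds with $n_s<b_0$, proves the lemma. $\square$
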